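# On Pointwise Asymptotic Minimax Bounds and Sets of Superefficiency in Robust Estimation

Claude

*Autonomous unpublished manuscript*

For shrinking ε-contamination and total variation neighborhoods of an $L^2$-differentiable family, estimators are judged by their upper probabilities of overshooting and undershooting the parameter. For every estimator of a real parameter, Rieder's local asymptotic minimax bound is shown to hold for the limit superior of the risk without maximization over local parameters, except at countably many points. If one coordinate of a $k$-dimensional parameter is estimated, the exceptions lie on countably many Lipschitz hypersurfaces. Under continuity assumptions, and given a $\sqrt n$-consistent initial estimator, superefficiency is possible on a set if and only if the set is covered by countably many compact sets transversal to the least favorable directions. Outside a σ-porous set, pointwise attainment of the bound already forces the optimal asymptotic expansion.

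*AMS subject classifications.* Primary 62G35; secondary 62F12, 62C20.

*Key words and phrases.* Superefficiency, shrinking neighborhoods, least favorable directions, nuisance parameters, asymptotic expansions.

## 1. Introduction

Rieder (1981) proved a local asymptotic minimax bound for arbitrary estimators of a real parameter $\theta$, when the laws of the observations range over neighborhoods of $P_\theta$ whose size is of order $N^{-1/2}$. His risk is the limit superior of the largest probability of an error exceeding $\tau N^{-1/2}$ in a given direction. It is also maximized over all parameter sequences within $O(N^{-1/2})$ of $\theta$. He showed further that an estimator attaining the bound must have a specific asymptotic expansion.

Without the maximization over parameter sequences, an estimator of Hodges type violates the bound. Whether such violations are confined to a Lebesgue null set was left open (Section 4, Remark 2, of that paper), with measurability named as the obstacle. I know of no later answer. The subsequent optimality theory for these neighborhoods is mainly concerned with asymptotically linear estimators; see Rieder (1994) and Kohl, Ruckdeschel and Rieder (2010).

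We determine where the maximization can be omitted, and we allow $k-1$ nuisance parameters. First, the bound at $\theta$ persists when the local parameters are restricted to any set containing $\theta$, however sparse, that has a least favorable tangent at $\theta$ (Theorem 4.1). Next, the pointwise risk of any estimator obeys the bound outside a *countable* set if $k=1$, and outside countably many Lipschitz hypersurfaces in general (Theorem 4.2). This answers Rieder's question under his own assumptions. The neighborhood radii and the margin $\tau$ may depend on $\theta$ in an arbitrary, even nonmeasurable, way.

There is an exact converse if the derivative of the model, the radii and the margin are continuous in $\theta$, and a $\sqrt n$-consistent estimator exists. Every set of superefficiency is then covered by countably many compact sets transversal to the least favorable directions. Every such union is the set of superefficiency of an estimator that is locally asymptotically minimax at all other points (Theorem 4.3). Finally, without these extra assumptions, Rieder's expansion follows from pointwise attainment of the bound, except on a σ-porous set (Theorem 4.4).

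For the classical null set theorems see Le Cam (1953), Bahadur (1964) and Pfanzagl (1970). The closest predecessor of Theorem 4.2 is Corollary 2 of Vovk (2009). It gives countability for a real parameter without contamination, under a locally uniform testing condition. The device of fitting the sample size to the distance between two parameter values is taken from there. The reduction to robust tests is due to Huber (1968) and Rieder (1981), and clipping as an $L^2$ projection appears in Rieder (2000). The converse with nuisance parameters requires a further argument, because the contamination can displace every statistic used to locate the parameter. Lemmas 3.4 and 3.5 deal with this.

## 2. The model

Let $\Theta\subset\mathbb R^k$ be open, and let $P_\theta$, $\theta\in\Theta$, be probability measures on $(\Omega,\mathscr B)$ with densities $p_\theta$ relative to a σ-finite measure $\mu$. We assume that for each $\theta$ there is a vector $\Lambda_\theta$ of functions in $L^2(P_\theta)$, with nonsingular covariance, such that

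$$
\big\|\sqrt{p_\zeta}-\sqrt{p_\theta}-\tfrac12(\zeta-\theta)^\top\Lambda_\theta\sqrt{p_\theta}\,\big\|_{L^2(\mu)}=o(|\zeta-\theta|).\tag{2.1}
$$

Then $E_\theta\Lambda_\theta=0$, and for bounded $\varphi$ the map $\zeta\mapsto E_\zeta\varphi$ has gradient $E_\zeta\varphi\Lambda_\zeta$. When $\theta$ is fixed, $E$ and $\|\cdot\|$ denote expectation and $L^2$ norm under $P_\theta$. We put $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$, with the extrema taken over all of $\Omega$.

The estimand is the first coordinate of $\theta$, written $\pi\theta$. An estimator $T$ is any sequence of measurable maps $T_N:\Omega^N\to\mathbb R$.

A *triple* $a=(\epsilon,\delta,\tau)$ consists of radii $\epsilon,\delta\ge0$ with $\kappa=\epsilon+2\delta>0$, and a margin $\tau>0$. Put

$$
\mathscr P_N(\zeta,a)=\{Q\text{ a probability}:\ Q\ge(1-N^{-1/2}\epsilon)P_\zeta-N^{-1/2}\delta\ \text{ on }\mathscr B\},
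$$

and let $\mathscr P_N^N(\zeta,a)$ consist of all products $W=Q_1\otimes\dots\otimes Q_N$ of its members. The error of $T_N$ under such a $W$ is

$$
W[\sqrt N(T_N-\pi\zeta)>\tau]\ \vee\ W[\sqrt N(T_N-\pi\zeta)<-\tau].\tag{2.2}
$$

Its supremum over $\mathscr P_N^N(\zeta,a)$ is denoted by $r_N(T;\zeta,a)$. Strict inequalities give the smallest error, so our lower bounds apply to any treatment of the boundary points. Our upper bounds hold, with the same proofs, for weak inequalities. Hence all results cover the randomized intervals of Rieder (1981).

Let an arbitrary triple $a_\theta=(\epsilon_\theta,\delta_\theta,\tau_\theta)$ be given for each $\theta$. The pointwise risk and the local maximum risk are

$$
r(T;\theta)=\limsup_N r_N(T;\theta,a_\theta),\qquad
R(T;\theta)=\sup_{(\theta_N)}\limsup_N r_N(T;\theta_N,a_\theta),
$$

where the supremum extends over all sequences $\theta_N=\theta+O(N^{-1/2})$. For the contiguity submodel, take the limit superior of (2.2) along sequences $W_N\in\mathscr P_N^N(\theta_N,a_\theta)$ contiguous to $(P_\theta^N)$. The supremum of these limits is ${}^cR(T;\theta)$. It is denoted by ${}^cR_A(T;\theta)$ if all $\theta_N$ must lie in a set $A$ containing $\theta$, and by ${}^cr(T;\theta)$ if $A=\{\theta\}$. Thus ${}^cr$ is the smallest of all these risks and $R$ is the largest.

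To describe the bound, let $u\in\mathbb R^k$ and $f=u^\top\Lambda_\theta$. If $Ef^+>\kappa$, define $d'<0<d''$ and $f^*$ by

$$
E(d'-f)^+=\kappa=E(f-d'')^+,\qquad f^*=d'\vee f\wedge d''.
$$

Otherwise put $f^*=0$. In both cases $Ef^*=0$. With $\Phi$ the standard normal distribution function, set

$$
D(\theta,u,\kappa)=\|f^*\|,\qquad D_\theta=\min_{\pi u=2\tau_\theta}D(\theta,u,\kappa_\theta),\qquad\beta(\theta)=\Phi(-D_\theta/2).\tag{2.3}
$$

The set $M_\theta$ of minimizers is nonempty and compact by Lemma 3.1. Its elements are the *least favorable directions*. We assume throughout that

$$
D_\theta>0\quad\text{for all }\theta.\tag{2.4}
$$

Choose some $u\in M_\theta$, form $f$ and $f^*$ with $\kappa=\kappa_\theta$, and put

$$
\lambda_\theta=\frac{Ef^*f}{2\tau_\theta},\qquad\psi_\theta=\frac{f^*}{\lambda_\theta},\qquad c_\theta=\tfrac12\epsilon_\theta(\inf\psi_\theta+\sup\psi_\theta).\tag{2.5}
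$$

For $k=1$, Rieder's assumptions imply (2.1) and (2.4). In his notation, $\beta(\theta)=\Phi(-\tau_\theta\sigma_\theta^*)$ and $\psi_\theta=IC_\theta^*$.

Two further conditions are used only where they are named.

**(C)** The maps $\theta\mapsto a_\theta$ and $\theta\mapsto\Lambda_\theta\sqrt{p_\theta}\in L^2(\mu)^k$ are continuous.

**(I)** There are estimators $\tilde\theta_n$ of the full parameter such that $\sqrt n(\tilde\theta_n-\theta)$ is tight under $P_\theta^n$ for every $\theta$.

For $A\subset\Theta$, let $\operatorname{Sec}(A,\theta)$ be the set of all limits of $t_j(\theta_j'-\theta_j)$, where $t_j>0$ and $\theta_j,\theta_j'\in A$ both tend to $\theta$. This set is closed, and it is unchanged if $A$ is replaced by its closure. For $\theta\in A$, let $\operatorname{Tan}(A,\theta)$ consist of those limits for which one of the two sequences is identically $\theta$. A compact set $A\subset\Theta$ is *transversal* if

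$$
\operatorname{Sec}(A,\theta)\cap M_\theta=\emptyset\quad\text{for all }\theta\in A.
$$

For $k=1$ these are just the finite sets. For $k\ge2$ they include the compact subsets of any $C^1$ hypersurface whose tangent space at each point $\theta$ misses $M_\theta$, for example of a hyperplane $\pi\theta=\text{const}$.

## 3. Technicalities

The first lemma collects the properties of (2.3) and (2.5). By a *weight* we mean a function $v\in L^2(P_\theta)$ with $v\ge0$ and $Ev=1$.

**LEMMA 3.1.** (a) *With $f=u^\top\Lambda_\theta$,*

$$
D(\theta,u,\kappa)=\max_\varphi\,(E\varphi f-\kappa\operatorname{osc}\varphi)=\min_{v,w}\|f-\kappa(v-w)\|,\tag{3.1}
$$

*where $\varphi$ is bounded with $E\varphi=0$ and $\|\varphi\|\le1$, and $v,w$ are weights. The minimum is attained at*

$$
\kappa v=(f-f^*)^++(\kappa-Ef^+)^+,\qquad\kappa w=(f-f^*)^-+(\kappa-Ef^+)^+.\tag{3.2}
$$

(b) *$D$ is continuous in $(u,\kappa)$, and $M_\theta$ is nonempty and compact. Under* (C), *$D$ is jointly continuous and $\beta$ is continuous. Moreover, under* (C), *if $\theta_j\to\theta$ and $u_j\in M_{\theta_j}$, then $(u_j)$ is bounded and its cluster points lie in $M_\theta$.*

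(c) *Put $\sigma=\|\psi_\theta\|$ and $\omega=\frac12\kappa_\theta\operatorname{osc}\psi_\theta$. Then*

$$
E\psi_\theta\,h^\top\Lambda_\theta=\pi h\quad(h\in\mathbb R^k),\qquad\tau_\theta-\omega=\tfrac12\sigma D_\theta.\tag{3.3}
$$

PROOF. (a) For all admissible $\varphi,v,w$,

$$
E\varphi f-\kappa\operatorname{osc}\varphi\le E\varphi\,(f-\kappa(v-w))\le\|f-\kappa(v-w)\|.
$$

The weights (3.2) satisfy $f-\kappa(v-w)=f^*$. If $f^*\ne0$, they are carried by $[f^*=d'']$ and $[f^*=d']$ respectively, so $\varphi=f^*/\|f^*\|$ gives equality throughout. If $f^*=0$, take $\varphi=0$.

(b) By (a), $D$ is the supremum over bounded $\varphi$ of

$$
\big(E_\theta\varphi\,u^\top\Lambda_\theta-\kappa\operatorname{osc}\varphi\big)\big/\big(1\vee\operatorname{Var}_\theta\varphi\big)^{1/2}.
$$

It is also the infimum, over functions $v,w$ bounded away from $0$ and $\infty$, of

$$
\big\|\big(u^\top\Lambda_\theta-\kappa(v/E_\theta v-w/E_\theta w)\big)\sqrt{p_\theta}\,\big\|_{L^2(\mu)}.
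$$

Both expressions are continuous in $(u,\kappa)$, and under (C) in $(\theta,u,\kappa)$. So $D$ is both lower and upper semicontinuous.

Truncating and centering $\Lambda_\theta$ gives a bounded vector $\Lambda^\circ$ with $E\Lambda^\circ=0$ and $E\Lambda^\circ\Lambda_\theta^\top$ nonsingular. Inserting its coordinates and their negatives for $\varphi$ yields $D\ge K_1|u|-K_2\kappa$ with $K_1>0$. Under (C) the constants can be chosen uniformly near $\theta$. The remaining assertions follow by compactness.

(c) Let $u$ be as in (2.5), and let $\pi h=0$. By (3.1) and (3.2),

$$
\|f^*\|\le D(\theta,u+th,\kappa_\theta)\le\|f^*+th^\top\Lambda_\theta\|\quad\text{for all real }t.
$$

Hence $Ef^*h^\top\Lambda_\theta=0$. Together with (2.5), this proves the first identity. For the second, divide $Ef^*f=D_\theta^2+\kappa_\theta\operatorname{osc}f^*$ by $2\lambda_\theta$ and use $\sigma=D_\theta/\lambda_\theta$. □

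For the lower bounds a small part of the neighborhoods suffices. Let $r_N^L(T;\zeta,a)$ be the supremum of (2.2) over $W=Q^N$, where

$$
Q\in\mathscr P_N(\zeta,a),\qquad Q\ll P_\zeta,\qquad N\,E_\zeta(dQ/dP_\zeta-1)^2\le L.
$$

The density $dQ^N/dP_\zeta^N$ has second moment at most $e^L$. Any sequence of such measures with $\zeta=\theta+O(N^{-1/2})$ is therefore contiguous to $(P_\theta^N)$.

For $v,w$ bounded away from $0$ and $\infty$, define

$$
q_\zeta(v,w)=(\epsilon+\delta)\frac v{E_\zeta v}-\delta\frac w{E_\zeta w}-\epsilon,\qquad
dQ_{N,\zeta}(v,w)=\big(1+N^{-1/2}q_\zeta(v,w)\big)dP_\zeta.\tag{3.4}
$$

For large $N$, uniformly in $\zeta$, we have $Q_{N,\zeta}(v,w)\in\mathscr P_N(\zeta,a)$. Also $q_\zeta\to q_\theta$ uniformly on $\Omega$ as $\zeta\to\theta$. We use the formula for $q_\theta$ for general weights as well. For weights,

$$
q_\theta(v,w)-q_\theta(w,v)=\kappa(v-w).
$$

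**LEMMA 3.2.** *Let $\theta_j,\theta_j'\to\theta$, $N_j\to\infty$ and $\sqrt{N_j}(\theta_j'-\theta_j)\to u$. Assume that $\sqrt{N_j}(\theta_j-\theta)$ is bounded, or that* (C) *holds. Let $a$ be a triple with $2\tau<\pi u$, let $L>\|u^\top\Lambda_\theta\|^2$, and put $D=D(\theta,u,\kappa)$. Then, for every estimator $T$ and real $z$,*

$$
\limsup_j r_{N_j}^L(T;\theta_j,a)\le\Phi(-z)\quad\Longrightarrow\quad\liminf_j r_{N_j}^L(T;\theta_j',a)\ge\Phi(z-D).\tag{3.5}
$$

*In particular,*

$$
\liminf_j\ r_{N_j}^L(T;\theta_j,a)\vee r_{N_j}^L(T;\theta_j',a)\ge\Phi(-D/2).\tag{3.6}
$$

PROOF. Put $f=u^\top\Lambda_\theta$. For the weights (3.2), $q_\theta(v,w)$ is obtained by centering

$$
\big((\epsilon+\delta)(f-f^*)^+-\delta(f-f^*)^-\big)/\kappa,
$$

whose modulus is at most $|f|$. Thus $\|q_\theta(v,w)\|^2<L$, and likewise $\|q_\theta(w,v)\|^2<L$. By approximation in $L^2$, choose weights $v,w$ bounded away from $0$ and $\infty$ that retain these inequalities, with $\tilde D=\|f-\kappa(v-w)\|$ as close to $D$ as desired.

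For large $j$, the measures $Q_{N_j,\theta_j}(v,w)$ and $Q_{N_j,\theta_j'}(w,v)$ are admitted in the two risks. Their $\mu$-densities $g_j,g_j'$ tend to $p_\theta$ in $L^1(\mu)$. By (2.1), or under (C) by the mean value theorem,

$$
\sqrt{N_j}\Big(\sqrt{g_j'}-\sqrt{g_j}\Big)\to\tfrac12\big(f-\kappa(v-w)\big)\sqrt{p_\theta}\quad\text{in }L^2(\mu).
$$

Hence $N_j\int(\sqrt{g_j'}-\sqrt{g_j})^2d\mu\to\tilde D^2/4$. For each $c>0$ the contribution of the set $[|g_j'-g_j|\ge cg_j]$ vanishes, because the $P_\theta$-probability of this set tends to zero.

By Theorem 2 of Oosterhoff and van Zwet (1979), these two properties imply that the loglikelihood ratio of the $N_j$-fold products converges in law to $\mathscr N(-\tilde D^2/2,\tilde D^2)$ under the first product. By the Neyman–Pearson lemma and contiguity, tests of asymptotic level $\Phi(-z)$ then have an asymptotic error of the second kind of at least $\Phi(z-\tilde D)$.

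Apply this to the test that rejects when $\sqrt{N_j}(T_{N_j}-\pi\theta_j)>\tau$. Since $\pi u>2\tau$, acceptance implies $\sqrt{N_j}(T_{N_j}-\pi\theta_j')<-\tau$ for large $j$. Letting $\tilde D\to D$ proves (3.5). If (3.6) failed, then (3.5) with $z=D/2$ would fail along a subsequence. □

The next lemma describes the effect of the full neighborhoods on sample means.

**LEMMA 3.3.** *Let $\rho$ be a bounded vector valued function with $E_\theta\rho=0$, and let $\bar\rho$ be its sample mean, possibly with the first $\lfloor N^{1/4}\rfloor$ observations omitted. Let $\zeta_j\to\theta$, $a_j\to a$, $N_j\to\infty$ and $W_j\in\mathscr P_{N_j}^{N_j}(\zeta_j,a_j)$. Every subsequence has a further subsequence along which, under $W_j$,*

$$
\sqrt{N_j}(\bar\rho-E_{\zeta_j}\rho)\Rightarrow\mathscr N(b,\operatorname{Cov}_\theta\rho)
$$

*for some $b$ satisfying*

$$
x^\top b\le\epsilon\sup x^\top\rho+\delta\operatorname{osc}x^\top\rho\quad\text{for all vectors }x.\tag{3.7}
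$$

PROOF. Let $Q\in\mathscr P_N(\zeta,a)$ and let $\varphi$ be bounded. Apply the defining inequality to the sets $[\sup\varphi-\varphi>t]$ and integrate over $0<t<\operatorname{osc}\varphi$. This gives

$$
\sqrt N(E_Q\varphi-E_\zeta\varphi)\le\epsilon(\sup\varphi-E_\zeta\varphi)+\delta\operatorname{osc}\varphi.
$$

Thus the normalized expectations are bounded and their cluster points satisfy (3.7). All marginals of $W_j$ tend uniformly to $P_\theta$ in total variation, so the central limit theorem for bounded arrays completes the proof. □

For $a=a_\theta$ and $x^\top\rho=\psi_\theta$, condition (3.7) applied to $\pm x$ says that $|x^\top b-c_\theta|\le\omega$.

The last two lemmas produce superefficient estimators. We begin with a Gaussian problem. It is essential that the gain depends on the two sets only through a lower bound for their distance.

**LEMMA 3.4.** *Let $Z_0\sim\mathscr N(0,\sigma^2)$, $\sigma>0$, and $Z\sim\mathscr N_d(0,\Sigma)$ be independent, with $\Sigma$ possibly singular. Let $\tau,\omega,\Delta,\eta>0$, and put $\beta=\Phi((\omega-\tau)/\sigma)$. There are $\gamma>0$ and $K<\infty$ with the following property.*

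*For any sets $C_+,C_-\subset\mathbb R^{1+d}$ at distance at least $\Delta$, there is a $K$-Lipschitz function $g$ with $|g|\le\eta$ such that, for all $(t,y)\in\mathbb R^{1+d}$ and $|b_0|\le\omega$, the variable*

$$
V=b_0+Z_0+g(t+b_0+Z_0,\ y+Z)
$$

*satisfies*

$$
\begin{aligned}
\Pr[V\ge\tau-\gamma]&\le\beta-\gamma&&\text{if }b_0\le\omega-\Delta\ \text{ or }\ (t+\tau,y)\in C_+,\\
\Pr[V\le-\tau+\gamma]&\le\beta-\gamma&&\text{if }-b_0\le\omega-\Delta\ \text{ or }\ (t-\tau,y)\in C_-.
\end{aligned}
$$

PROOF. The function $H=-2+4\min\{1,\operatorname{dist}(\cdot,C_+)/\Delta\}$ equals $-2$ on $C_+$ and $2$ on $C_-$, and it is $(4/\Delta)$-Lipschitz. Choose a real even Schwartz function $\Gamma$ with integral one and compactly supported Fourier transform $\hat\Gamma$. Rescale it so that $\int|x|\,|\Gamma(x)|\,dx\le\Delta/4$. Then $|H*\Gamma-H|\le1$.

Let $\tilde\Gamma$ be the Schwartz function with Fourier transform $\hat\Gamma(\xi_0,\xi)\exp(\xi^\top\Sigma\xi/2)$, and put $g_0=H*\tilde\Gamma$. The supremum norm and the Lipschitz constant of $g_0$ are bounded by a number $K_0$ that does not depend on $C_\pm$. Since $Eg_0(t,y+Z)=(H*\Gamma)(t,y)$, we have

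$$
Eg_0(t,y+Z)\le-1\ \text{ on }C_+,\qquad Eg_0(t,y+Z)\ge1\ \text{ on }C_-.\tag{3.8}
$$

Take $g=\nu g_0$ and $\gamma=\nu^2$, with $0<\nu<1$. The event $V\ge\tau-\gamma$ implies

$$
b_0+Z_0\ge\tau-\nu g_0(t+\tau,y+Z)-K_1\nu^2,\qquad K_1=1+K_0(K_0+1).
$$

This is immediate if $b_0+Z_0\ge\tau+\nu K_0$. Otherwise $|b_0+Z_0-\tau|\le\nu(K_0+1)$ on that event, and the Lipschitz bound applies. Conditioning on $Z$ gives

$$
\Pr[V\ge\tau-\gamma]\le E\,\Phi\Big(\frac{b_0-\tau+\nu g_0(t+\tau,y+Z)+K_1\nu^2}\sigma\Big).
$$

If $b_0\le\omega-\Delta$, the right side is at most $\Phi((\omega-\Delta-\tau)/\sigma)+O(\nu)$. If $(t+\tau,y)\in C_+$, increase $b_0$ to $\omega$ and expand. By (3.8), the right side is then at most

$$
\beta-\nu\sigma^{-1}\Phi'((\omega-\tau)/\sigma)+O(\nu^2).
$$

The remainders are uniform in $t,y,b_0$ and $C_\pm$. For small $\nu$, both bounds are below $\beta-\nu^2$, and $\nu K_0\le\eta$. The lower tail is treated symmetrically, using the second inequality in (3.8). □

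**LEMMA 3.5.** *Assume* (C). *Let $\theta\in\Theta$ and $\eta>0$, and let $A\subset\Theta$ be a possibly empty set with $\operatorname{Sec}(A,\theta)\cap M_\theta=\emptyset$. There are an estimator $S$ that ignores the first $\lfloor N^{1/4}\rfloor$ observations, an open neighborhood $U$ of $\theta$, and numbers $\gamma>0$ and $N_0$ such that, for $N\ge N_0$ and $\zeta,\xi\in U$,*

$$
r_N(S;\zeta,a_\xi)\le\beta(\xi)+\eta,\qquad\text{and}\qquad r_N(S;\zeta,a_\xi)\le\beta(\xi)-\gamma\ \text{ if }\zeta\in A.\tag{3.9}
$$

PROOF. We omit the subscript $\theta$ from $\Lambda,\psi,\kappa,\tau$.

*Choice of statistics.* For a finite dimensional linear space $\mathscr V$ of bounded measurable functions with $P_\theta$-mean zero, put

$$
M(\mathscr V)=\{h:\ \pi h=2\tau,\ \ E\varphi\,h^\top\Lambda-\kappa\operatorname{osc}\varphi\le D_\theta\|\varphi\|\ \text{ for all }\varphi\in\mathscr V\}.
$$

Consider only spaces that contain $\psi$ and the coordinates of the vector $\Lambda^\circ$ from the proof of Lemma 3.1. The sets $M(\mathscr V)$ are then compact, and they decrease as $\mathscr V$ grows. By (3.1), their intersection lies in $M_\theta$. Since $\operatorname{Sec}(A,\theta)$ is closed, we can fix $\mathscr V$ with

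$$
M(\mathscr V)\cap\operatorname{Sec}(A,\theta)=\emptyset.\tag{3.10}
$$

Let $\chi=(\chi_1,\dots,\chi_d)$ span $\{\varphi\in\mathscr V:E\varphi\psi=0\}$, and put $\rho=(\psi,\chi)$. The map $J(\zeta)=(\pi\zeta,E_\zeta\chi)$ is $C^1$. By (3.3), its derivative at $\theta$ is $E\rho\Lambda^\top$, which is injective.

Let $B$ be the set of solutions of (3.7) for this $\rho$ and $a=a_\theta$, translated by $-(c_\theta,0)$. It is compact. Its elements $b=(b_0,b_1)\in\mathbb R\times\mathbb R^d$ satisfy $|b_0|\le\omega$, and

$$
x^\top(b-b')\le\kappa\operatorname{osc}x^\top\rho\quad\text{for }b,b'\in B.\tag{3.11}
$$

*Separation.* For $\Delta>0$ define

$$
C_{N,\pm}=\big\{\sqrt N J(\zeta)+(\pm\tau,b_1):\ \zeta\in A,\ |\zeta-\theta|<\Delta,\ b\in B,\ \pm b_0>\omega-\Delta\big\}.
$$

We claim that, for some $\Delta$, these two sets are at distance at least $\Delta$ for all $N$.

Suppose not, and take $\Delta=1/j$. After passing to a subsequence, we obtain integers $N_j$, points $\zeta_j,\zeta_j'\in A$ tending to $\theta$, and $b,b'\in B$ with $b_0=\omega$ and $b_0'=-\omega$, such that

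$$
\sqrt{N_j}\big(J(\zeta_j')-J(\zeta_j)\big)\to(2\tau,\ b_1-b_1').
$$

Since $J$ is $C^1$ with injective derivative, $\sqrt{N_j}(\zeta_j'-\zeta_j)$ is bounded. Any cluster point $h$ belongs to $\operatorname{Sec}(A,\theta)$. It satisfies $\pi h=2\tau$ and, by (3.3),

$$
E\rho\,h^\top\Lambda=b-b'+(\sigma D_\theta,0).
$$

Every $\varphi\in\mathscr V$ has the form $x_0\psi+x_1^\top\chi$, and $|x_0|\sigma\le\|\varphi\|$ by orthogonality. Hence (3.11) gives

$$
E\varphi\,h^\top\Lambda\le\kappa\operatorname{osc}\varphi+x_0\sigma D_\theta\le\kappa\operatorname{osc}\varphi+D_\theta\|\varphi\|.
$$

So $h\in M(\mathscr V)$, contrary to (3.10). This proves the claim.

*The estimator.* By (3.3), $\beta(\theta)=\Phi((\omega-\tau)/\sigma)$. Choose $\eta'>0$ with

$$
\Phi((\omega+\eta'-\tau)/\sigma)<\beta(\theta)+\eta.
$$

Apply Lemma 3.4 with $\Sigma=\operatorname{Cov}_\theta\chi$, the bound $\eta'$, and the sets $C_{N,\pm}$. It supplies functions $g_N$, together with constants $\gamma'>0$ and $K$ that do not depend on $N$.

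The map $\zeta\mapsto E_\zeta\rho$ is $C^1$, and its derivative at $\theta$ is injective with first row $\pi$. Complete this row by $k-1$ other rows to a nonsingular matrix, and apply the inverse function theorem to the corresponding coordinates. This gives a real function $F$, of class $C^1$ near $0\in\mathbb R^{1+d}$, with

$$
F(E_\zeta\rho)=\pi\zeta\ \text{ for }\zeta\text{ near }\theta,\qquad\nabla F(0)=(1,0,\dots,0).
$$

Extend $F$ measurably. With sample means that omit the first $\lfloor N^{1/4}\rfloor$ observations, define

$$
X_N=(X_{N,0},X_{N,1})=\big(\sqrt NF(\bar\rho)-c_\theta,\ \sqrt N\bar\chi\big),\qquad\sqrt NS_N=X_{N,0}+g_N(X_N).
$$

*Its risk.* Let $\zeta_j,\xi_j\to\theta$, $N_j\to\infty$ and $W_j\in\mathscr P_{N_j}^{N_j}(\zeta_j,a_{\xi_j})$. By Lemma 3.3 and the delta method, every subsequence has a further subsequence along which

$$
X_{N_j}-\sqrt{N_j}J(\zeta_j)\Rightarrow(b_0+Z_0,\ b_1+Z)\quad\text{for some }b\in B.
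$$

Here $Z_0$ and $Z$ are independent because $E\psi\chi=0$. Pass to an almost surely convergent representation. As the $g_N$ have a common Lipschitz constant,

$$
\sqrt{N_j}(S_{N_j}-\pi\zeta_j)-V_j\to0,
$$

where $V_j$ is the variable of Lemma 3.4 for $g=g_{N_j}$ and $(t,y)=\sqrt{N_j}J(\zeta_j)+(0,b_1)$.

Since $|g_N|\le\eta'$ and $\tau_{\xi_j}\to\tau$, the limit superior of the errors is at most $\Phi((\omega+\eta'-\tau)/\sigma)<\beta(\theta)+\eta$. If all $\zeta_j$ lie in $A$, then by the definition of $C_{N,\pm}$ both tail bounds of Lemma 3.4 apply for large $j$. The limit superior is then at most $\beta(\theta)-\gamma'$.

These conclusions hold for all such sequences, and $\beta$ is continuous. Hence (3.9) holds with $\gamma=\gamma'/2$ for some $U$ and $N_0$. □

## 4. The main results

Conditions (2.1) and (2.4) remain in force. We first show how little of the local parameter space is needed for the minimax bound.

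**THEOREM 4.1.** *Let $\theta\in A\subset\Theta$ and $\operatorname{Tan}(A,\theta)\cap M_\theta\ne\emptyset$. Then ${}^cR_A(T;\theta)\ge\beta(\theta)$ for every estimator $T$. For $k=1$, this applies whenever $\theta$ is a nonisolated point of $A$.*

PROOF. Let $t_j(\theta_j'-\theta_j)\to u\in M_\theta$ as in the definition of $\operatorname{Tan}(A,\theta)$. Since $u\ne0$, we have $t_j\to\infty$. For $s>1$ choose

$$
N_j=\lceil s^2t_j^2\rceil,\quad\text{so that}\quad\sqrt{N_j}(\theta_j'-\theta_j)\to su.\tag{4.1}
$$

We may assume that $N_j$ is strictly increasing. Both points are within $O(N_j^{-1/2})$ of $\theta$, so (3.6) applies with $a=a_\theta$ and a large $L$.

At sample size $N_j$, select the point with the larger risk and a nearly maximizing measure. At the other sample sizes, select $\theta$ and $P_\theta^N$. The resulting sequence is admitted in ${}^cR_A$, whence

$$
{}^cR_A(T;\theta)\ge\Phi(-D(\theta,su,\kappa_\theta)/2).
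$$

Now let $s\downarrow1$. □

For $k=1$ and $A=\Theta$, this is the bound on $R$ and ${}^cR$ in Theorem 4.1 of Rieder (1981). Under (C), Lemma 3.5 shows that the conclusion fails for some estimator whenever $\operatorname{Sec}(A,\theta)$ misses $M_\theta$.

We now omit the local maximization altogether. The *set of superefficiency* of $T$ is

$$
\operatorname{SE}(T)=\{\theta\in\Theta:\ {}^cr(T;\theta)<\beta(\theta)\}.
$$

It contains the corresponding set for the full neighborhood risk $r$. By a Lipschitz hypersurface we mean the graph of a real Lipschitz function over a hyperplane.

**THEOREM 4.2.** *Let $T$ be any estimator.*

(a) *$\operatorname{SE}(T)$ is a countable union of sets $A$ such that $\operatorname{Tan}(A,\theta)\cap M_\theta=\emptyset$ for all $\theta\in A$.*

(b) *If $k=1$, then*

$$
r(T;\theta)\ge{}^cr(T;\theta)\ge\beta(\theta)
$$

*for all but countably many $\theta$. If $k\ge2$, these inequalities hold outside countably many Lipschitz hypersurfaces.*

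(c) *Under* (C), *$\operatorname{SE}(T)$ is covered by countably many compact transversal sets.*

PROOF. For rational triples $a$, rational $\alpha$, and positive integers $L,n$, define the *cell*

$$
G(a,\alpha,L,n)=\{\zeta\in\Theta:\ r_N^L(T;\zeta,a)\le\alpha\ \text{ for all }N\ge n\}.
$$

There are countably many cells. Their measurability will not be needed.

Call $a$ *milder* than $a_\theta$ if $\epsilon\le\epsilon_\theta$, $\delta\le\delta_\theta$ and $\tau\ge\tau_\theta$. There are milder rational triples arbitrarily close to $a_\theta$. For each of them and every $L$,

$$
{}^cr(T;\theta)<\alpha\quad\Longrightarrow\quad\theta\in G(a,\alpha,L,n)\ \text{ for some }n.\tag{4.2}
$$

Indeed, otherwise there would be a contiguous sequence in $\mathscr P_N^N(\theta,a_\theta)$ whose error exceeds $\alpha$ infinitely often.

(a) Let $\theta\in\operatorname{SE}(T)$, and choose a rational $\alpha$ with ${}^cr(T;\theta)<\alpha<\beta(\theta)$. By Lemma 3.1(b) there are $s>1$, a milder rational triple $a$, and an integer $L$ such that

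$$
s\,\pi u>2\tau,\qquad\Phi(-D(\theta,su,\kappa)/2)>\alpha,\qquad E_\theta(su^\top\Lambda_\theta)^2<L\qquad\text{for all }u\in M_\theta.\tag{4.3}
$$

By (4.2), choose a cell $G_\theta=G(a,\alpha,L,n)$ that contains $\theta$.

Suppose some $u\in M_\theta$ belonged to $\operatorname{Tan}(G_\theta,\theta)$, and choose sample sizes as in (4.1). By the definition of the cell, both risks in (3.6) would eventually be at most $\alpha$. This contradicts (3.6) and (4.3). Thus the sets $\{\theta\in\operatorname{SE}(T):G_\theta=G\}$, with $G$ ranging over the cells, have the required property.

(b) We use the classical covering argument for contingents (Saks (1937), Chapter IX). Let $A$ be as in (a), and let $\Pi_e$ be the orthogonal projection onto $e^\perp$. For $\theta\in A$ and $e\in M_\theta$ there is an integer $m$ with

$$
|\Pi_e(\zeta-\theta)|\ge|\zeta-\theta|/m\quad\text{for all }\zeta\in A\text{ with }|\zeta-\theta|<1/m,
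$$

since otherwise $e\in\operatorname{Tan}(A,\theta)$. After doubling $m$, we may replace $e$ by a nearby nonzero rational vector.

Sort the points of $A$ according to the resulting pairs $(e,m)$, and divide each class into countably many parts of diameter less than $1/m$. If $k=1$, then $\Pi_e=0$, and each part has at most one point. If $k\ge2$, each part is the graph of an $m$-Lipschitz function on a subset of $e^\perp$. Such a function has a Lipschitz extension to $e^\perp$.

(c) By Lemma 3.1(b), the inequalities (4.3) remain true, with the same $s,a,\alpha,L$, when $\theta$ is replaced by any sufficiently close point $\xi$. Choose a closed ball $O\subset\Theta$ of such points, with rational center and radius, that contains $\theta$. Let $A$ be the closure of $G_\theta\cap O$.

If $\xi\in A$ and $u\in\operatorname{Sec}(A,\xi)\cap M_\xi$, then $u$ is a limit of multiples of secants with endpoints in $G_\theta$ tending to $\xi$. Under (C), Lemma 3.2 applies to these endpoints and gives the same contradiction as in (a). So $A$ is a compact transversal set containing $\theta$. Only countably many sets $A$ arise in this way. □

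REMARKS. 1. The triples $a_\theta$ are arbitrary. Consequently the set of all $\theta$ at which $T$ violates the bound for *at least one* triple satisfying (2.4) is still as small as stated in (b).

2. By (a), $\operatorname{SE}(T)$ has only countably many points on any embedded $C^1$ curve whose tangent space at each point $\theta$ meets $M_\theta$. This is because an uncountable set contains one of its accumulation points.

3. The limit superior in the pointwise risk cannot be replaced by a limit inferior. Since $\sum N^{-3/4}=\infty$, there are constants $t_N$ such that every real number is within $N^{-3/4}$ of $t_N$ infinitely often. The estimator $T_N=t_N$ has $\liminf_Nr_N(T;\theta,a_\theta)=0$ for all $\theta$.

The next theorem shows that part (c) cannot be improved, even among estimators that are nowhere worse than the bound.

**THEOREM 4.3.** *Assume* (C) *and* (I), *and let $A$ be a countable union of compact transversal sets. There is an estimator $T$ such that*

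$$
r(T;\theta)<\beta(\theta)\ \text{ for }\theta\in A,\qquad{}^cr(T;\theta)=R(T;\theta)=\beta(\theta)\ \text{ for }\theta\notin A.
$$

*Hence a subset of $\Theta$ is contained in the set of superefficiency of some estimator if and only if it is covered by countably many compact transversal sets. This holds for both risks $r$ and ${}^cr$. For $k=1$, the sets of superefficiency are exactly the countable sets.*

PROOF. Write $A=\bigcup_lA_l$ with $A_l$ compact and transversal. Apply Lemma 3.5 to $A_l$ at each of its points, with $\eta=1/l$. By compactness, $A_l$ is a finite union of compact sets, each contained in one of the neighborhoods obtained. Enumerating these for all $l$ gives *charts* $(K_i,U_i,S^i,\eta_i)$, where $K_i\subset U_i$ is compact and $\bigcup_iK_i=A$. The estimator $S^i$ satisfies the first bound in (3.9) on $U_i$ with $\eta_i$, and the second for $\zeta\in K_i$ with some $\gamma_i>0$. If there are infinitely many charts, then $\eta_i\to0$.

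Let $\Theta_n$ be compact sets increasing to $\Theta$. Lemma 3.5, applied to the empty set with $\eta=1/n$, yields finitely many auxiliary charts whose compact sets cover $\Theta_n$. Let the list $\mathscr L_n$ consist of the original charts with $i\le n$, in their order, followed by these auxiliary charts.

Put $\ell_N=N^{-1/16}$. Let $n(N)\to\infty$ so slowly that, for large $N$, every chart $(K,U,S,\eta)$ in $\mathscr L_{n(N)}$ has the following two properties: its bounds (3.9) are in force at $N$, and $U$ contains all points within $3\ell_N$ of $K$.

Compute the initial estimate $\tilde\theta$ from the first $\lfloor N^{1/4}\rfloor$ observations. Select the first chart in $\mathscr L_{n(N)}$ with $\operatorname{dist}(\tilde\theta,K)\le\ell_N$, and let $T_N$ be its estimate. If there is no such chart, put $T_N=0$.

Fix $\theta$, $\theta_N=\theta+O(N^{-1/2})$ and $W_N\in\mathscr P_N^N(\theta_N,a_\theta)$. Each marginal of $W_N$ is within $O(N^{-1/2})$ of $P_\theta$ in total variation. The law of the initial sample is therefore within $O(N^{-1/4})$ of its law under $P_\theta$. By (I), the event $|\tilde\theta-\theta|\le\ell_N$ has probability tending to one. On this event, for large $N$, a chart is selected and its set $U$ contains both $\theta$ and $\theta_N$. The initial sample is independent of the observations used by the charts, so (3.9) may be applied conditionally.

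If $\theta\in A$, let $i$ be the first index with $\theta\in K_i$. The preceding compact sets have positive distance from $\theta$. So chart $i$ is selected with probability tending to one, and $r(T;\theta)\le\beta(\theta)-\gamma_i$.

If $\theta\notin A$, every fixed $K_i$ has positive distance from $\theta$. The number $\eta$ of the selected chart thus tends to zero, uniformly on the above event. This gives $R(T;\theta)\le\beta(\theta)$.

Finally, suppose that such a $\theta$ had ${}^cr(T;\theta)<\Phi(-z)$ for some $z>D_\theta/2$. Apply (3.5) to the points $\theta$ and $\theta+suN^{-1/2}$, where $u\in M_\theta$ and $s>1$ is close to one. We would obtain

$$
R(T;\theta)\ge\Phi(z-D(\theta,su,\kappa_\theta))>\beta(\theta),
$$

a contradiction. Thus ${}^cr(T;\theta)=R(T;\theta)=\beta(\theta)$. The remaining assertions follow from Theorem 4.2. □

The last theorem removes the local maximization from the necessary expansion, Theorem 4.3 of Rieder (1981). Conditions (C) and (I) are not assumed.

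A set $G$ is *porous* at $\theta\in G$ unless $\operatorname{dist}(x,G)=o(|x-\theta|)$ as $x\to\theta$. A set is *σ-porous* if it is a countable union of sets that are porous at each of their points. Such sets are Lebesgue null and of the first category; see Zajíček (1987).

**THEOREM 4.4.** *For every estimator $T$ there is a σ-porous set outside which ${}^cr(T;\theta)\le\beta(\theta)$ implies both ${}^cR(T;\theta)=\beta(\theta)$ and*

$$
\sqrt N(T_N-\pi\theta)-\Big\{N^{-1/2}\sum_{i=1}^N\psi_\theta(x_i)-c_\theta\Big\}\to0\quad\text{in }P_\theta^N\text{-probability}.\tag{4.4}
$$

PROOF. For each cell $G$, discard the points of $G$ at which $G$ is porous. The discarded points form a σ-porous set. Let $\theta$ be a remaining point with ${}^cr(T;\theta)\le\beta(\theta)$, and write $Y_N=\sqrt N(T_N-\pi\theta)$.

For $f\in L^2(P_\theta)$ with $Ef=0$, let $W_N(f)$ denote any sequence of $N$-fold products of densities $g_N$ such that $\sqrt N(\sqrt{g_N}-\sqrt{p_\theta})\to\frac12f\sqrt{p_\theta}$ in $L^2(\mu)$. Such sequences exist, are mutually contiguous with $(P_\theta^N)$, and satisfy

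$$
\log\frac{dW_N(f)}{dP_\theta^N}=N^{-1/2}\sum_{i=1}^Nf(x_i)-\tfrac12\|f\|^2+o_P(1);\tag{4.5}
$$

see van der Vaart (1998), Chapter 6 and Section 25.3. By the Hellinger bound for products, the total variation distance between $W_N(f)$ and $W_N(\tilde f)$ is asymptotically at most $\|f-\tilde f\|/2$.

Let $h\in\mathbb R^k$, let $v,w$ be weights, and put $f=h^\top\Lambda_\theta+q_\theta(v,w)$, with $q_\theta$ formed from $a_\theta$. We claim that

$$
\limsup_N\ W_N(f)[Y_N\ge\pi h+\tau_\theta]\vee W_N(f)[Y_N\le\pi h-\tau_\theta]\le\beta(\theta).\tag{4.6}
$$

Choose a rational $\alpha>\beta(\theta)$ and a milder rational triple $a$ close to $a_\theta$. Choose weights $\tilde v,\tilde w$ close to $v,w$ and bounded away from $0$ and $\infty$, and a vector $\tilde h$ close to $h$ with $\pi\tilde h+\tau<\pi h+\tau_\theta$. Form (3.4) from $a,\tilde v,\tilde w$, and take an integer $L>\|q_\theta(\tilde v,\tilde w)\|^2$.

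By (4.2), $\theta$ lies in a cell $G(a,\alpha,L,n)$. This cell is not porous at $\theta$, so it contains points $\zeta_N$ with $\sqrt N(\zeta_N-\theta)\to\tilde h$. The products $Q_{N,\zeta_N}(\tilde v,\tilde w)^N$ form a sequence $W_N(\tilde f)$, where $\tilde f$ can be made arbitrarily close to $f$. For large $N$, the first event in (4.6) is contained in $[\sqrt N(T_N-\pi\zeta_N)>\tau]$, and so has $W_N(\tilde f)$-probability at most $\alpha$. Now let $\tilde f\to f$ and $\alpha\downarrow\beta(\theta)$. The second event is handled by choosing $\pi\tilde h-\tau>\pi h-\tau_\theta$ instead. This proves (4.6).

From here we follow Rieder's comparison with the Neyman–Pearson test. Fix a real $t$ and a vector $h$ with $\pi h=t-\tau_\theta$. Let $u$ be as in (2.5), with the weights $v,w$ from (3.2). Using $a_\theta$ again, put

$$
f_0=h^\top\Lambda_\theta+q_\theta(v,w),\qquad f_1=(h+u)^\top\Lambda_\theta+q_\theta(w,v).
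$$

Then $f_1-f_0=\lambda_\theta\psi_\theta$. By (3.3) and the supports of $v$ and $w$,

$$
E\psi_\theta f_0=t-\tau_\theta+c_\theta+\omega,\qquad\tfrac12\lambda_\theta\sigma^2=\tau_\theta-\omega.
$$

Denote the expression in braces in (4.4) by $\Psi_N$. By (4.5), the loglikelihood ratio of $W_N(f_1)$ to $W_N(f_0)$ is

$$
L_N=\lambda_\theta(\Psi_N-t)+o_P(1).
$$

The test $I[L_N>0]$ minimizes the sum of the two error probabilities, and this sum tends to $2\beta(\theta)$. By (4.6), the sum for $I[Y_N>t]$ is at most $2\beta(\theta)+o(1)$. The difference of the sums is at least

$$
\int\big|I[Y_N>t]-I[L_N>0]\big|\,\big|1-e^{L_N}\big|\,dW_N(f_0),
$$

which must therefore tend to zero. The limit law of $L_N$ is continuous. Using contiguity, we conclude that $I[Y_N>t]-I[\Psi_N>t]\to0$ in $P_\theta^N$-probability. Since $\Psi_N$ is tight, applying this to finite grids of values $t$ proves (4.4).

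Finally, let $\theta_N=\theta+O(N^{-1/2})$, and let $W_N\in\mathscr P_N^N(\theta_N,a_\theta)$ be contiguous to $(P_\theta^N)$. By (4.4) and (3.3),

$$
\sqrt N(T_N-\pi\theta_N)=\sqrt N(\bar\psi_\theta-E_{\theta_N}\psi_\theta)-c_\theta+o_{W_N}(1).
$$

By Lemma 3.3, all limit laws are $\mathscr N(b_0,\sigma^2)$ with $|b_0|\le\omega$. Hence ${}^cR(T;\theta)\le\Phi((\omega-\tau_\theta)/\sigma)=\beta(\theta)$. Theorem 4.1 with $A=\Theta$ gives equality. □
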